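# Solution sets and their asymptotic cones in nonconvex quadratic vector optimization: universality and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which solution sets occur when finitely many quadratic functions, not necessarily convex, are minimized without constraints in the componentwise order. We allow any number of objectives, and auxiliary variables that vanish on the solution set. The weakly efficient sets are then exactly the closed semialgebraic sets. The efficient sets, and likewise the properly efficient sets, are exactly the semialgebraic sets. Up to zero coordinates, every nested triple of closed semialgebraic cones is the triple of asymptotic cones of one such problem. For rational data we also classify the complexity of deciding whether any of the three sets is nonempty, or unbounded. These questions are $\exists\forall\mathbb R$-complete when the number of objectives is part of the input. For any fixed number of objectives greater than one, they are $\Sigma_2^p$-complete on polyhedra and decidable in polynomial time without constraints.

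**Key words.** nonconvex vector optimization, quadratic functions, efficiency, weak efficiency, proper efficiency, asymptotic cones, semialgebraic sets, computational complexity

**Mathematics subject classification 2020.** 90C29, 90C20, 90C26, 90C60, 14P10

## 1 Introduction

Several objectives rarely have a common minimizer, and three weaker notions of solution are in general use. Let $P=\mathbb R^m_+$ and $F=(f_1,\dots,f_m):K\subseteq\mathbb R^n\to\mathbb R^m$. A point $\bar x\in K$ is

- "weakly efficient" if $(F(K)-F(\bar x))\cap(-\operatorname{int}P)=\emptyset$;
- "efficient" if $(F(K)-F(\bar x))\cap(-P)=\{0\}$;
- "properly efficient" [4] if $\overline{\operatorname{cone}}(F(K)-F(\bar x)+P)\cap(-P)=\{0\}$.

The corresponding sets are denoted by $E_W$, $E$ and $E_{\rm pr}$. They satisfy $E_{\rm pr}\subseteq E\subseteq E_W$.

For convex problems, asymptotic directions of the data give much information about these sets [8, 11]. Flores-Bazán and Lara [10] obtained inner and outer estimates for them and for their asymptotic cones, mainly under convexity or quasiconvexity. They also considered nonconvex quadratic objectives
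$$f_i(x)=x^\top A_ix+b_i^\top x+\alpha_i .$$
For these they found necessary conditions, in terms of the common kernel of the $A_i$, for $E$ or $E_W$ to be nonempty, or nonempty and bounded.

The quadratic case is a natural place to look for a complete theory. One quadratic function bounded below on a polyhedron attains its minimum [12], and Eaves [9] characterized solvability by conditions on asymptotic directions. For several nonconvex polynomial objectives, existence theorems are available under regularity or nondegeneracy assumptions at infinity [16, 17, 18], and tests for nonexistence appear in [20]. The solution sets are also known to be semialgebraic [15, 17].

Our main goal is to prove the converse of this last fact, already in degree two and without constraints. In the following statements $F$ is a quadratic map on $\mathbb R^k\times\mathbb R^N$, and both $N$ and $m$ depend on the prescribed sets.

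- $Z\times\{0\}$ is the weakly efficient set of some $F$ if, and only if, $Z$ is closed and semialgebraic. One can then have $E_{\rm pr}=E=E_W$ (Theorem 4.2).
- $Z\times\{0\}$ is the efficient set of some $F$ if, and only if, $Z$ is semialgebraic. The same holds for properly efficient sets (Theorem 4.4).
- For any nonempty closed semialgebraic cones $C_1\subseteq C_2\subseteq C_3$, the cones $C_i\times\{0\}$ are $(E_{\rm pr})^\infty$, $E^\infty$ and $(E_W)^\infty$ for some $F$ (Theorem 5.2).

We also determine the complexity of deciding whether one of the three sets is nonempty, or unbounded, for rational data (Theorem 6.3):

| | $m\ge2$ fixed | $m$ part of the input |
|---|---|---|
| $K=\mathbb R^n$ | polynomial time | $\exists\forall\mathbb R$-complete |
| $K$ a polyhedron | $\Sigma_2^p$-complete | $\exists\forall\mathbb R$-complete |

Consequently, unless $\exists\mathbb R=\forall\mathbb R$, the necessary conditions of [10] cannot be completed to an efficiently constructible criterion of Eaves' type (Remark 6.4).

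Universality theorems go back to Mnëv [19]; see [6] for Nash equilibria. The closest hardness result we know is that of Ahmadi and Zhang [1]. They showed that attainment of a scalar infimum is NP-hard to decide for a quartic objective, or under quadratic constraints. Our polynomial-time result follows the line of Barvinok [2] and Grigoriev and Pasechnik [13] on feasibility and sampling for few quadrics.

The main difficulty is the absence of constraints. An equation $g=0$ cannot be imposed by adding the objectives $g$ and $-g$, since every point then becomes weakly efficient. Instead, we construct six quadratic functions that force given linear equations on the solutions, while competing points may violate those equations at arbitrarily small cost.

Section 2 collects notation and known facts. Section 3 contains the construction just mentioned. Sections 4 and 5 treat the solution sets and their asymptotic cones, and Section 6 deals with complexity.

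## 2 Basic definitions and preliminaries

A map is *quadratic* if its components are polynomials of degree at most two. Its homogenization is $\hat g(\tau,x)\doteq\tau^2g(x/\tau)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $e=(1,\dots,1)$ and $\max y=\max_iy_i$. The relations $y\le y'$ and $y<y'$, and the square $\sigma^2$ of a vector, are understood componentwise.

The sets $E_W(F)$, $E(F)$ and $E_{\rm pr}(F)$ refer to the unconstrained problem, and $E(F,V)$ is the efficient set of $F$ on $V$. For $q\in\mathbb R^m_+$ we put $h_q=\langle q,F(\cdot)\rangle$. Asymptotic cones and functions are as in [21]. In particular,
$$h^\infty(v)=\liminf_{t\to+\infty,\ v'\to v}\frac{h(tv')}{t}.$$

For $y\in\mathbb R^m$ and $y'\in\mathbb R^l$, let $y\oplus y'\doteq(y_i+y'_j)_{i,j}\in\mathbb R^{ml}$. This operation is linear in $(y,y')$, and
$$\max(y\oplus y')=\max y+\max y',\qquad \|y\oplus y'\|\le\|y\|+\|y'\|.\tag{1}$$

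**Lemma 2.1.** *For $x\in K$, consider the inequality*
$$\max\,(F(x')-F(x))\ge\kappa\|F(x')-F(x)\|,\quad\forall\,x'\in K.\tag{2}$$
*Then $x\in E_W$ if, and only if, (2) holds with $\kappa=0$. Moreover, $x\in E_{\rm pr}$ if, and only if, (2) holds with some $\kappa>0$.*

*Proof.* The first assertion is the definition. Suppose that (2) holds with $\kappa>0$. Then $F(K)-F(x)+P$ lies in the closed cone $\{y:\max y\ge\kappa\max(-y)\}$, which meets $-P$ only at $0$. If (2) fails for every $\kappa>0$, a sequence of normalized differences converges to a unit vector of $-P$. Hence $x\notin E_{\rm pr}$. □

On each space $\mathbb R^m$ we use the symmetric invertible map
$$Ty\doteq y-\frac1{2m}\Big(\sum_iy_i\Big)e,\qquad Te=\frac e2 .$$
It plays the role of a dilation of the ordering cone, as in [14]. Given a quadratic map $H:\mathbb R^n\to\mathbb R^m$, set
$$\widetilde H(x,\sigma)\doteq T(H(x)+\sigma^2),\qquad\sigma\in\mathbb R^m.$$

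**Lemma 2.2.** (a) *If $\max y\ge0$, then $\max Ty\ge\|Ty\|/(3m)$.*

(b) *If $x\in E_W(H)$, then $(x,0)\in E_{\rm pr}(\widetilde H)$. If $x\notin E_W(H)$, then $(x,0)\notin E_W(\widetilde H)$.*

*Proof.* (a): Put $\mu=\max y\ge0$ and $\nu=\max(-y)\ge-\mu$. Since $\sum y_i\le(m-1)\mu-\nu$ and $\|Ty\|\le\frac32\|y\|$,
$$\max Ty\ge\frac{(m+1)\mu+\nu}{2m}\ge\frac{\|y\|}{2m}\ge\frac{\|Ty\|}{3m}.$$

(b): In the first case, apply (a) to $y=H(x')-H(x)+\sigma^2$. In the second case there are $x'$, $\sigma$ and $\varepsilon>0$ with $H(x')+\sigma^2=H(x)-\varepsilon e$. Then $\widetilde H(x',\sigma)=\widetilde H(x,0)-\varepsilon e/2$. □

We use the following standard facts.

**(S1)** A set defined by a first-order formula over the reals is semialgebraic. Every semialgebraic set is a finite union of locally closed semialgebraic sets, and is the projection of an algebraic set. By introducing variables for monomials, the latter can be taken to be the zero set of a quadratic map. See [5].

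**(S2)** An open semialgebraic set has the form $\bigcap_j\bigcup_i\{g_{ij}>0\}$, with finitely many polynomials $g_{ij}$. A closed one has the form $\bigcap_j\bigcup_i\{g_{ij}\ge0\}$. This is [5, Theorem 2.7.2] together with distributivity.

**(S3)** Consider an integer formula of length $L$ with a fixed number of quantifier blocks. It is equivalent to a quantifier-free formula whose polynomials have degree and coefficient bit size $2^{L^{O(1)}}$. If the total number of variables is fixed and polynomials are written densely, quantifier elimination takes polynomial time [3, Theorem 14.16].

**(S4)** Fix $d$. Let $\Omega\subseteq\mathbb R^d$ be defined by sign conditions on any finite number of integer polynomials of degree and bit size at most $L$. Then the boundary points of the projection of $\Omega$ on a coordinate axis are roots of nonzero integer polynomials of degree and bit size $L^{O(1)}$. The bound does not depend on the number of polynomials, because the projection step of cylindrical decomposition combines only two at a time [3, Chapter 11].

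By Lemma 2.1 and (S1), the three solution sets of a quadratic map are semialgebraic. Furthermore, $E_W(F)$ is closed, since its complement is $F^{-1}(F(\mathbb R^n)+\operatorname{int}P)$.

## 3 Restricting the solution sets to an affine subspace

The following notion will take the place of constraints.

**Definition 3.1.** A quadratic map $\Phi:\mathbb R^n\times\mathbb R^N\to\mathbb R^l$ is a *filter* for $V\subseteq\mathbb R^n$ if

(F1) for some $\kappa>0$, $\max\Phi\ge\kappa\|\Phi\|$ everywhere;

(F2) $\Phi(x,z)=0$ if, and only if, $x\in V$ and $z=0$;

(F3) whenever $\Phi(x,z)\ne0$, there is $z'$ with $\Phi(x,z')<\Phi(x,z)$;

(F4) $\inf_z\|\Phi(x,z)\|=0$ for every $x\in\mathbb R^n$.

**Lemma 3.2.** *Let $\Phi$ be a filter for $V$, let $H$ be quadratic on $\mathbb R^n$, and let $F(x,z)=H(x)\oplus\Phi(x,z)$. Then*
$$E_W(F)=(E_W(H)\cap V)\times\{0\},\qquad E_{\rm pr}(F)=(E_{\rm pr}(H)\cap V)\times\{0\},$$
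$$E(F)=(E_W(H)\cap E(H,V))\times\{0\}.$$

*Proof.* By (F2) and (F3), $E_W(F)\subseteq V\times\{0\}$. Let $x\in V$ and write $d=H(x')-H(x)$. Then
$$F(x',z')-F(x,0)=d\oplus\Phi(x',z').$$
By (1) and (F1), weak or proper efficiency of $x$ for $H$ implies the same property of $(x,0)$ for $F$. Conversely, (F4) shows that $d\oplus0$ is a limit of such differences. So inequality (2) for $F$ implies (2) for $H$.

Finally, let $x\in E_W(H)\cap V$. Both $\max d$ and $\max\Phi$ are nonnegative. Hence $d\oplus\Phi(x',z')\le0$ holds exactly when $d\le0$, $x'\in V$ and $z'=0$. In that case the difference is nonzero if, and only if, $d\neq0$. This gives the formula for $E(F)$. □

The next lemma is the basis of all our representations.

**Lemma 3.3.** *Every affine subspace $V=\{x:Cx=c\}$ has a filter with six components.*

*Proof.* Put $t=Cx-c\in\mathbb R^l$. Let $I$ be the set of the six ordered pairs $(i,j)$ of distinct elements of $\{1,2,3\}$, and choose six distinct integers $n_{ij}$.

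Let $a^{ij}\in\mathbb R^3$ have $0$ in position $i$, $1$ in position $j$, and $-1$ in the remaining position. Let $L_{ij}$ be the line through $e$ and $a^{ij}$. The six points $a^{ij}$ are distinct and lie in a plane not containing $e$. Thus any two of these lines meet only at $e$.

The new variables are $\xi\in\mathbb R^3$, a skew-symmetric $3\times3$ matrix $r$, $y\in\mathbb R^l$ and $s\in\mathbb R^I$. Set $z=(\xi-e,r,y,s)$. Using the Euclidean distance, define
$$G_{ij}=\operatorname{dist}(\xi,L_{ij})^2+|y-n_{ij}t|^2,\qquad B_{ij}=\xi_ir_{ij},$$
$$\Psi_{ij}(x,z)=B_{ij}+G_{ij}+s_{ij}^2.\tag{3}$$
The map $\Psi$ is quadratic, and it vanishes when $t=0$ and $z=0$.

*Claim 1. If $\Psi(x,z)\le0$, then $t=0$ and $z=0$.*

We have $B_{ij}\le-G_{ij}\le0$ and $B_{ij}B_{ji}=-\xi_i\xi_jr_{ij}^2$. Suppose that at most one $G_{ij}$ vanishes, say $G_{ij}>0$ for all $(i,j)\ne(2,3)$. Then $\xi_1\xi_2<0$ and $\xi_1\xi_3<0$, so $\xi_2\xi_3>0$. Also $B_{32}<0$, so $r_{23}\ne0$. It follows that $B_{23}B_{32}<0$, which is impossible for two nonpositive numbers.

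Hence two of the $G_{ij}$ vanish, which gives $\xi=e$ and $y=t=0$. Now $r_{ij}+s_{ij}^2\le0$ for all $(i,j)\in I$, and skew-symmetry yields $r=0$ and $s=0$.

*Claim 2. For every $x$, the map $\Psi(x,\cdot)$ takes every value $\eta$ with $\max\eta>0$.*

We may assume that $\eta_{12}>0$. For $\delta>0$ take
$$\xi=(\delta,1,-1),\quad y=n_{12}t,\quad r_{12}=\delta^{-1/2},\quad r_{13}=-\delta^{-2},\quad r_{23}=-\delta^{-1}.$$
Then $B_{12}=\delta^{1/2}$, while
$$B_{21}=-\delta^{-1/2},\qquad B_{31}=-\delta^{-2},\qquad B_{13}=B_{23}=B_{32}=-\delta^{-1}.$$
As $\delta\downarrow0$, we have $G_{12}\to0$, and the other $G_{ij}$ stay bounded. So $B+G<\eta$ for small $\delta$, and a suitable $s$ gives $\Psi=\eta$.

Now put $\Phi=T\Psi$. Claim 1 gives (F2). It also gives $\max\Psi\ge0$, so (F1) follows from Lemma 2.2(a). If $\Psi(x,z)\ne0$, then $\max\Psi(x,z)>0$ by Claim 1. By Claim 2, $\Psi(x,z)-\varepsilon e$ is then a value of $\Psi(x,\cdot)$ for small $\varepsilon>0$, which proves (F3). Claim 2 with $\eta=\varepsilon e$ proves (F4). □

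**Example 3.4.** Omit $x$, $t$ and $y$ from (3). Then $\Phi$ consists of six quadratic functions of twelve variables, and $E_{\rm pr}(\Phi)=E_W(\Phi)=\{0\}$.

Nevertheless, every nonzero linear combination of these functions has an indefinite quadratic part. Indeed, such a combination is $\langle\lambda,\Psi\rangle$ with some $\lambda_{ij}\ne0$, and $r_{ij}$ occurs in it only through $r_{ij}(\lambda_{ij}\xi_i-\lambda_{ji}\xi_j)$. Thus $E_W$ is nonempty and compact although no nonzero linear scalarization is bounded below. Compare [10, Theorem 5.4] for the convex case.

**Theorem 3.5.** *Let $H:\mathbb R^n\to\mathbb R^m$ be quadratic, and let $V\subseteq\mathbb R^n$ be an affine subspace. There is a quadratic map $F$ with $6m$ components such that*
$$E_{\rm pr}(F)=E(F)=E_W(F)=(E_W(H)\cap V)\times\{0\}.$$
*For rational data, $F$ is computable in polynomial time.*

*Proof.* Take $F=\widetilde H\oplus\Phi$, where $\Phi$ is the filter of Lemma 3.3 for $\{(x,\sigma):x\in V,\ \sigma=0\}$. Lemmas 2.2(b) and 3.2 identify $E_{\rm pr}(F)$ and $E_W(F)$, and $E(F)$ lies between them. All the formulas are explicit and of polynomial size. □

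## 4 Representations for the solution sets

We first describe an open set by strict quadratic inequalities whose left-hand sides vanish on a common subspace. From now on $k\ge1$. By (S2), every open semialgebraic set can be written as
$$U=\{u\in\mathbb R^k:\ \exists\,w,\ p(u,w)<0\}\tag{4}$$
with a polynomial map $p$. It suffices to take $p_j=-\sum_iw_{ij}^2g_{ij}(u)$.

**Lemma 4.1.** *Let $U$ be given by (4). There is a quadratic map $\Theta(u,\delta,\omega)$, with $\delta\in\mathbb R$, such that:*

(a) *$\Theta(u,\delta,0)=0$ for all $u$ and $\delta$;*

(b) *if $\Theta(u,\delta,\omega)<0$ and $\|u'-u\|\le\delta$, then $u'\in U$;*

(c) *if $u\in U$ and $\delta\ge0$ is small enough, then for every $M>0$ there is $\omega$ with $\Theta(u,\delta,\omega)<-Me$.*

*If $p$ is rational and its degree is bounded by a constant, $\Theta$ is computable in polynomial time.*

*Proof.* We use interval arithmetic. Every $(u,w)$ can be written as $(u^+-\rho e,\ w^+-\rho e)$ with $\zeta=(u^+,w^+,\rho)>0$. After this substitution, write $p=p^+(\zeta)-p^-(\zeta)$, where $p^\pm$ have nonnegative coefficients and degree at most $D$, with $D\ge1$.

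For each monomial $\zeta^\gamma$ with $1\le\deg\gamma\le D$, introduce variables $a_\gamma$ and $b_\gamma$. For each $\gamma$ of degree at least two, fix a splitting $\gamma=\gamma'+\gamma''$ into nonzero parts. Put $y=(a,b)$, and let $Q(y)<0$ denote the quadratic system
$$a_\gamma>0\ \ \text{for all }\gamma,\qquad a_\gamma<b_\gamma\ \ \text{if }\deg\gamma=1,$$
$$a_\gamma<a_{\gamma'}a_{\gamma''},\quad b_\gamma>b_{\gamma'}b_{\gamma''}\ \ \text{if }\deg\gamma\ge2,\qquad p^+[b]-p^-[a]<0 .$$
Here $p^+[b]$ is obtained by replacing each nonconstant monomial $\zeta^\gamma$ by $b_\gamma$, and similarly for $p^-[a]$.

The variables of degree one define an open box. If $Q(y)<0$ and $\zeta$ lies in this box, induction gives $a_\gamma<\zeta^\gamma<b_\gamma$ for all $\gamma$. Hence $p<0$ at $\zeta$. Conversely, every $\zeta>0$ at which $p<0$ is the centre of such a box. Indeed, for small $\varepsilon>0$ one may take
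$$a_\gamma=(1-\varepsilon)^{2\deg\gamma-1}\zeta^\gamma,\qquad b_\gamma=(1+\varepsilon)^{2\deg\gamma-1}\zeta^\gamma.$$

Let $\bar\rho=(a_\rho+b_\rho)/2$, and define the linear maps $\alpha(y)=a_{u^+}-\bar\rho e$ and $\beta(y)=b_{u^+}-\bar\rho e$. We have shown that
$$u\in U\iff\exists\,y:\ Q(y)<0,\ \ \alpha(y)<u<\beta(y).\tag{5}$$

With $\omega=(\tau,Y)$, set
$$\Theta(u,\delta,\omega)=\big(-\tau,\ \ \hat Q(\tau,Y),\ \ \alpha(Y)-\tau(u-\delta e),\ \ \tau(u+\delta e)-\beta(Y)\big).$$
Property (a) is clear. In (b) we have $\tau>0$, and $y=Y/\tau$ satisfies (5) for $u'$. For (c), take $y$ from (5) and $\omega=(\tau,\tau y)$ with $\tau\to+\infty$. □

We write $\Theta_0(u,\omega)=\Theta(u,0,\omega)$. Thus $u\in U$ exactly when $\Theta_0(u,\cdot)<0$ is solvable.

We can now characterize the weakly efficient sets.

**Theorem 4.2.** *For $Z\subseteq\mathbb R^k$, the following are equivalent.*

(a) *$Z$ is closed and semialgebraic.*

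(b) *For some $N$ and $m$, there is a quadratic map $F:\mathbb R^k\times\mathbb R^N\to\mathbb R^m$ with $E_{\rm pr}(F)=E(F)=E_W(F)=Z\times\{0\}$.*

(c) *For some $N$ and $m$, there is a quadratic map $F:\mathbb R^k\times\mathbb R^N\to\mathbb R^m$ with $E_W(F)=Z\times\{0\}$.*

*If $\mathbb R^k\setminus Z$ is given by (4), with $p$ rational and of degree bounded by a constant, a map as in* (b) *is computable in polynomial time.*

*Proof.* That (b) ⇒ (c) is trivial, and (c) ⇒ (a) follows from Section 2.

(a) ⇒ (b): Apply Lemma 4.1 to $U=\mathbb R^k\setminus Z$, and put
$$H(u,\delta,\omega)=\big(u-\delta e,\ -u-\delta e,\ \Theta(u,\delta,\omega)\big).\tag{6}$$
We have $H(\bar u,0,0)=(\bar u,-\bar u,0)$. So the inequality $H(u,\delta,\omega)<H(\bar u,0,0)$ means that
$$\|u-\bar u\|<\delta\quad\text{and}\quad\Theta(u,\delta,\omega)<0.$$
By Lemma 4.1, this system is solvable if, and only if, $\bar u\in U$. Hence $(\bar u,0,0)\in E_W(H)$ exactly when $\bar u\in Z$. Now apply Theorem 3.5 with $V=\{\delta=0,\ \omega=0\}$. □

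To go beyond closed sets, we extend Lemma 3.3 to quadratic equations.

**Lemma 4.3.** *If $g$ is quadratic and $V=\{x:g(x)=0\}$ is nonempty, then $V$ has a filter.*

*Proof.* Let $\Theta_0$ correspond to the open set $\{(v,\theta):\|g(v)\|>\theta\}$, and put
$$H(v,\theta,\omega)=\big(g(v)-\theta e,\ -g(v)-\theta e,\ \Theta_0((v,\theta),\omega)\big).$$
The inequality $H<0$ would give $\|g(v)\|<\theta<\|g(v)\|$. Hence $\max H\ge0$, and by Lemma 2.2(a) the map $\widetilde H$ satisfies an inequality as in (F1).

Moreover, $H(v,0,0)=0$ exactly when $v\in V$. If $v\notin V$, then $(v,0,0)\notin E_W(H)$: keep $v$, take $0<\theta<\|g(v)\|$, and choose $\omega$ with $\Theta_0<0$.

In the space of the variables $(x,v,\theta,\omega,\sigma)$, consider the subspace $\{v=x,\ \theta=0,\ \omega=0,\ \sigma=0\}$. Let $\Phi_0$ be a filter for it, with auxiliary variable $z_0$. Set
$$\Phi(x,z)=\widetilde H(v,\theta,\omega,\sigma)\oplus\Phi_0,\qquad z=(v-x,\theta,\omega,\sigma,z_0).$$
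By (1), $\Phi$ satisfies (F1), and it vanishes exactly when both $\widetilde H$ and $\Phi_0$ vanish. This gives (F2).

Suppose that $\Phi(x,z)\ne0$. If $\Phi_0\ne0$, we decrease it strictly by changing $z_0$. Otherwise $z=0$ and $x\notin V$. By Lemma 2.2(b), we can then decrease $\widetilde H$ strictly by changing $(v,\theta,\omega,\sigma)$. By (F4) for $\Phi_0$, we can choose $z_0$ so that $\|\Phi_0\|$ is smaller than the gain in every component. This proves (F3).

For (F4), take $v\in V$ and $(\theta,\omega,\sigma)=0$, and make $\|\Phi_0\|$ small. □

**Theorem 4.4.** *For $Z\subseteq\mathbb R^k$, the following are equivalent.*

(a) *$Z$ is semialgebraic.*

(b) *$E(F)=Z\times\{0\}$ for some quadratic map $F$ on some $\mathbb R^k\times\mathbb R^N$.*

(c) *$E_{\rm pr}(F)=Z\times\{0\}$ for some quadratic map $F$ on some $\mathbb R^k\times\mathbb R^N$.*

*The maps in* (b) *and* (c) *need not be the same.*

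*Proof.* Each of (b) and (c) implies (a), by Section 2.

(a) ⇒ (b): By (S1), $\mathbb R^k\setminus Z=\{u:\exists\,w,\ g(u,w)=0\}$ with $g$ quadratic. Let $V$ be the set of points $(u,\theta,v,w,s)$, with $\theta,s\in\mathbb R$, that satisfy
$$\theta^2=\theta,\quad v=\theta u,\quad(1-\theta)w=0,\quad(1-\theta)s=0,\quad\hat g(\theta,v,w)=0.$$
Then
$$V=(\mathbb R^k\times\{0\})\cup\{(u,1,u,w,s):\ g(u,w)=0,\ s\in\mathbb R\}.$$
Take $H=(u,-u,s)$, for which every point is weakly efficient. If $u\in Z$, the only point of $V$ above $u$ is $(u,0)$. If $u\notin Z$, then $s$ is unbounded below on the part of $V$ above $u$. Hence $E(H,V)=Z\times\{0\}$, and Lemmas 4.3 and 3.2 give (b).

(a) ⇒ (c): Write $\mathbb R^k\setminus Z$ as a finite union of nonempty locally closed semialgebraic sets $D_j$. The sets $D_j'=\overline{D_j}\setminus D_j$ are closed. Let $U$ be the set of $(u,\theta,t)$ for which there are $j$ and $v\in D_j$ with
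$$\|u-v\|<\theta,\qquad0<t<\min\{1,\operatorname{dist}(v,D_j')\}.$$
Here distances are taken in the maximum norm, and $\operatorname{dist}(v,\emptyset)=+\infty$. The set $U$ is open and semialgebraic. With the corresponding $\Theta_0$, define
$$y=\big(-t,\ \Theta_0((u,\theta,t),\omega)\big)+\sigma^2,\qquad H(u,\theta,t,\omega,\sigma)=(u,-u,\theta,-\theta,Ty).$$
Fix $\bar u$, and put $\rho=\max\{\|u-\bar u\|,|\theta|\}$. The difference $d=H(u,\theta,t,\omega,\sigma)-H(\bar u,0)$ satisfies
$$\max d=\max\{\rho,\max Ty\},\qquad\|d\|=\max\{\rho,\|Ty\|\}.$$

Suppose that $\bar u\notin Z$. For some fixed $t>0$, we have $(\bar u,\theta,t)\in U$ for all $\theta>0$. By Lemma 4.1(c), we can choose $\omega$ and $\sigma$ with $y=-te$. Then $\max d=\theta$ and $\|d\|\ge t/2$. Letting $\theta\downarrow0$ shows that $(\bar u,0)\notin E_{\rm pr}(H)$.

Suppose that $\bar u\in Z$, and let $(u,\theta,t)\in U$, with $j$ and $v$ as above. If $\bar u\in D_j'$, then $t<\|v-\bar u\|$. Otherwise $\operatorname{dist}(\bar u,D_j)>0$, and $t<1\le\|v-\bar u\|/\operatorname{dist}(\bar u,D_j)$. Since $\|v-\bar u\|\le2\rho$, there is $c>0$ such that $t\le c\rho$ on $U$.

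It follows that $\max y\ge-c\rho$ everywhere. Indeed, $y<0$ forces $(u,\theta,t)\in U$, and the first component of $y$ is at least $-t$. Lemma 2.2(a), applied to $y+c\rho e$, gives a constant $\kappa>0$ with
$$\max Ty+\frac{c\rho}2\ge\kappa\Big(\|Ty\|-\frac{c\rho}2\Big).$$
So $\|d\|$ is at most a constant multiple of $\max d$, and $(\bar u,0)\in E_{\rm pr}(H)$.

We conclude by Lemmas 3.3 and 3.2, with $V=\mathbb R^k\times\{0\}$. □

## 5 Characterizing the asymptotic cones

We now prescribe the three solution sets at the same time. The auxiliary variables need no longer vanish, so we must keep them bounded.

**Lemma 5.1.** *Every closed semialgebraic set $Z\subseteq\mathbb R^d$ is the projection of a set $V\subseteq\mathbb R^d\times B$, where $B$ is compact and $V$ is the zero set of a quadratic map.*

*Proof.* Let $S$ be the closure of $\{(1,u)/|(1,u)|:u\in Z\}$. By (S2), $S=\bigcap_j\bigcup_i\{g_{ij}\ge0\}$. Thus $v=(v_0,\dots,v_d)$ belongs to $S$ if, and only if, there is $w$ with
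$$|v|^2=1,\qquad\prod_i\big(g_{ij}(v)-w_j^2\big)=0\quad\forall\,j.$$
The solutions $(v,w)$ form a bounded set. This remains true after we introduce variables for monomials to make the equations quadratic.

Add the equations $v_0u=(v_1,\dots,v_d)$. They exclude $v_0=0$, and $v_0\ge0$ on $S$, so they say that $v=(1,u)/|(1,u)|$. As $Z$ is closed, this point lies in $S$ exactly when $u\in Z$. □

**Theorem 5.2.** (a) *Let $Z_1\subseteq Z_2\subseteq Z_3\subseteq\mathbb R^k$ be closed semialgebraic sets with $Z_2\ne\emptyset$. There are a quadratic map $F$ on some $\mathbb R^k\times\mathbb R^N$ and a compact set $B\subseteq\mathbb R^N$ such that $E_{\rm pr}(F)$, $E(F)$ and $E_W(F)$ lie in $\mathbb R^k\times B$ and project onto $Z_1$, $Z_2$ and $Z_3$, respectively.*

(b) *Let $C_1,C_2,C_3\subseteq\mathbb R^k$. There is a quadratic map $F$ on some $\mathbb R^k\times\mathbb R^N$ with $E_{\rm pr}\ne\emptyset$ and*
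$$(E_{\rm pr})^\infty=C_1\times\{0\},\qquad E^\infty=C_2\times\{0\},\qquad(E_W)^\infty=C_3\times\{0\}$$
*if, and only if, the $C_i$ are nonempty closed semialgebraic cones with $C_1\subseteq C_2\subseteq C_3$.*

*Proof.* (a): Apply Lemma 5.1 to
$$Z=(Z_1\times\{(1,0)\})\cup(Z_2\times\{(0,0)\})\cup(Z_3\times\{(0,1)\}).$$
Call the last two coordinates $(a,b)$ of a point of $Z$ its label. On the space containing $V$, consider
$$H=\big(a^2,\ (a-2)^2+b^2\big).$$

Points with label $(1,0)$ minimize the sum of the two components, so they are properly efficient for $H$. Points with $a=0$ minimize the first component, so they are weakly efficient. They are not properly efficient, since changing $a$ to $\varepsilon>0$ changes $H$ by $(\varepsilon^2,\varepsilon^2-4\varepsilon)$.

The values of $H$ at the three labels are $(1,1)$, $(0,4)$ and $(0,5)$. As $Z_2\neq\emptyset$, the set $E(H,V)$ consists of the points of $V$ with label $(1,0)$ or $(0,0)$. Lemmas 4.3 and 3.2 now give the result.

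(b): Necessity follows from (S1) and the inclusions $E_{\rm pr}\subseteq E\subseteq E_W$. For sufficiency, use (a) with $Z_i=C_i$. A subset of $\mathbb R^k\times B$ that projects onto $C_i$ has asymptotic cone $C_i^\infty\times\{0\}=C_i\times\{0\}$. □

The outer estimates in [10, Lemmas 4.1 and 4.9] are expressed through the functions $h_q^\infty$. The next result shows that, without convexity, these functions determine neither the existence of solutions nor their asymptotic cone.

**Proposition 5.3.** *Let $Z_1,\dots,Z_s\subseteq\mathbb R^k$ be closed semialgebraic sets, possibly empty. There are quadratic maps $F^1,\dots,F^s:\mathbb R^k\times\mathbb R^N\to\mathbb R^m$ such that:*

(a) *$E_{\rm pr}(F^j)=E(F^j)=E_W(F^j)=Z_j\times\{0\}$ for every $j$;*

(b) *the matrices $A_1,\dots,A_m$, and the functions $h_q^\infty$ for all $q\in\mathbb R^m_+$, do not depend on $j$.*

*Proof.* Form the map (6) for $Z=\bigcup_jZ_j\times\{j\}\subseteq\mathbb R^{k+1}$. Apply Theorem 3.5 with $V_j=\{u_{k+1}=j,\ \delta=0,\ \omega=0\}$, and then translate the variable $u_{k+1}$ by $j$. This gives (a). The index $j$ enters only through this translation and the vector $c$ of Lemma 3.3. Neither affects the quadratic parts.

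Let $q\in\mathbb R^m_+\setminus\{0\}$ and $A=\sum q_iA_i$. Then $h_q$ is the sum of a function of the variables of $\widetilde H$ and a nonzero combination of the components of $\Psi$. As in Example 3.4, $A$ is indefinite.

Clearly $h_q^\infty(v)=+\infty$ if $v^\top Av>0$, and $h_q^\infty(v)=-\infty$ if $v^\top Av<0$. If $v^\top Av=0$, choose $d$ with $d^\top Ad<0$ and $v^\top Ad\le0$. Then $h_q^\infty(v+\varepsilon d)=-\infty$ for all $\varepsilon>0$, and lower semicontinuity gives $h_q^\infty(v)=-\infty$. So $h_q^\infty$ depends only on $A$. □

## 6 Deciding the nonemptiness and boundedness of $E_{\rm pr}$, $E$ and $E_W$

Throughout this section, $F$ is quadratic and $K=\{x:Cx\le c\}$. The data are rational and written in binary, and reductions are polynomial-time many-one reductions.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems reducible to deciding real sentences with the indicated quantifier blocks. We use two known complete problems.

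**(C1)** Deciding whether $\exists u\,\forall w:\ p(u,w)\ge0$, for an integer polynomial $p$ of degree at most nine, is $\exists\forall\mathbb R$-complete. This is the complementary form of [22, Proposition 2.6] at the second level.

**(C2)** Given a Boolean formula $\varphi(u,w)$ in 3-CNF, deciding whether $\varphi(u,\cdot)$ is unsatisfiable for some $u$ is $\Sigma_2^p$-complete [23].

We first describe the image of $K$ when $m$ is fixed. The idea of parametrizing critical points by a few multipliers comes from [2, 13]. We iterate it, which avoids deformations and yields the exact image even when that image is not closed. Put $\bar F(x)=(F(x),|x|^2)$.

**Lemma 6.1.** *Fix $m$, and let $C$ have $\ell$ rows. Then $\bar F(K)=\bigcup_\iota S_\iota$, where the indices $\iota$ have polynomial length and number at most $2^\ell(n+\ell+1)^{O(1)}$. A quantifier-free description of $S_\iota\subseteq\mathbb R^{m+1}$ is computable in polynomial time from $\iota$ and the data.*

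*Proof.* Let $y\in\bar F(K)$. The set $Y=K\cap\bar F^{-1}(y)$ is compact. Among the sets of constraints active at points of $Y$, choose a maximal one, $J$, and put $X_0=\{x:C_Jx=c_J\}$. The other inequalities are strict on $Y\cap X_0$. Hence, for every affine subspace $X\subseteq X_0$, the set $Y\cap X$ is relatively open in $\bar F^{-1}(y)\cap X$.

Let $\rho(X)$ be the dimension, modulo constants, of the span of the components of $\bar F$ restricted to $X$. Then $\rho(X)\le m+1$. Because of the component $|x|^2$, we have $\rho(X)\ge1$ unless $X$ is a point.

Suppose that $X\subseteq X_0$ meets $Y$ and is not a point. Choose a coordinate $x_i$ that is not constant on $X$, and let $\bar x$ minimize it on $Y\cap X$. On $X$, the system $\bar F=y$ is equivalent to the equations for $\rho(X)$ components that are independent modulo constants. By the multiplier rule, $\bar x$ is a critical point on $X$ of
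$$\psi=\mu_0x_i+\langle\mu,\bar F\rangle,\qquad(\mu_0,\mu)\ne0,$$
where $\mu$ is supported on those components. Since $x_i$ has no critical point on $X$, we have $\mu\neq0$. Thus $\langle\mu,\bar F\rangle$ is not constant on $X$.

Let $X'$ be the set of critical points of $\psi|_X$ with $x_i=\bar x_i$. It is an affine subspace containing $\bar x$. Both $\psi$ and $x_i$ are constant on it, and hence so is $\langle\mu,\bar F\rangle$. Therefore $\rho(X')<\rho(X)$. Starting from $X_0$, we reach a single point of $Y$ in at most $m+1$ steps.

Suppose that $X$ is the projection of the solution set of a linear system $Mz=b$, where $z=(x,\nu)$. Then $X'$ is the projection of the solution set of
$$Mz=b,\qquad(\nabla\psi(x),0)=M^\top\nu',\qquad x_i=\bar x_i.$$
So the final point is the $x$-part of every solution of a consistent system $M(\theta)z=b(\theta)$ of size $O(n+\ell)$. Its entries are affine in the vector $\theta$ that collects the numbers $\mu_0,\mu,\bar x_i$ of all the steps. This vector has at most $(m+1)(m+3)$ entries.

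We solve this system as in [7]. Let $W=MM^\top$ have order $R$ and rank $r$, and write $\det(tI+W)=\sum_jc_jt^{R-j}$. Then $c_r\ne0$, and $\sum_{j\le r}c_j(-W)^{r-j}$ vanishes on the range of $W$, which contains $b$. Hence
$$z=c_r^{-1}M^\top\sum_{j<r}c_j(-W)^{r-1-j}b\tag{7}$$
is a solution.

Let $\iota$ record $J$, the sequence of chosen coordinates, and $r$. For every possible index $\iota$, let $x_\iota(\theta)$ be the $x$-part of (7), and set
$$S_\iota=\{\bar F(x_\iota(\theta)):\ c_r(\theta)\ne0,\ x_\iota(\theta)\in K\}.$$
These sets lie in $\bar F(K)$, and we have shown that they cover it. The polynomials involved have a fixed number of variables and polynomial degree and bit size. They can be computed in polynomial time by interpolation. Finally, (S3) eliminates $\theta$. □

On polyhedra, two objectives already encode an alternation of Boolean quantifiers.

**Lemma 6.2.** *From a 3-CNF formula $\varphi(u,w)$ one can compute, in polynomial time, a polyhedron $K$ and a quadratic map $F=(f_1,f_2)$ with the following properties. If $\varphi(u,\cdot)$ is unsatisfiable for some $u$, then $E_{\rm pr}\ne\emptyset$. Otherwise $E_W=\emptyset$.*

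*Proof.* Let $u$ and $w$ have $k\ge1$ and $l$ entries. Put $N=2^k$ and $s(u)=1+\sum_i2^{i-1}u_i$, so that $s$ maps $\{0,1\}^k$ bijectively onto $\{1,\dots,N\}$. For $j=s(u)$, let $\theta_j=1$ if $\varphi(u,\cdot)$ is satisfiable, and $\theta_j=0$ otherwise.

Let $\Gamma$ be the piecewise affine function on $[1,N]$ that interpolates the values
$$\Gamma(j)=\frac{j^2}2-\frac{\theta_j}4 .$$
It is $N$-Lipschitz. We use it only in the analysis.

The polyhedron $K$ has variables
$$u\in[0,1]^k,\quad w\in[0,1]^l,\quad d\in[-1,1],\quad a\ge1,\quad\xi\in[0,a]^k,\quad r\in\mathbb R.$$
Writing $b=a+\sum_i2^{i-1}\xi_i+d$, we require that $a\le b\le Na$. For each clause we require that the sum of its literals be at least $|d|$, where a negated variable $x$ is read as $1-x$.

With $L=4N^2$, $M=18N^3$ and $s=s(u)$, define
$$\Pi=\sum_i\big[\xi_i(1-u_i)+(a-\xi_i)u_i\big]+\sum_iw_i(1-w_i),$$
$$f_1=Ld+ra,\qquad f_2=\frac{s^2}2-Lsd-\frac{d^2}4+M\Pi-rb.$$
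At a point of $K$, put $\sigma=b/a\in[1,N]$. Then
$$\sigma f_1+f_2=\frac{s^2}2-\frac{d^2}4+Ld(\sigma-s)+M\Pi.\tag{8}$$

Round $u$ and $w$ to nearest Boolean vectors $\hat u$ and $\hat w$, and let $j=s(\hat u)$. The $i$-th bracket in $\Pi$ is at least $|u_i-\hat u_i|$, and also at least $|\xi_i-a\hat u_i|/2$. Moreover, $w_i(1-w_i)\ge|w_i-\hat w_i|/2$. Hence
$$|s-j|\le N\Pi,\qquad\Big|\sigma-j-\frac da\Big|\le N\Pi.$$
Inserting these bounds in (8) gives
$$\sigma f_1+f_2-\Gamma(\sigma)\ge\frac{\theta_j-d^2}4+\frac{Ld^2-N|d|}a+(M-2N^2-2LN)\Pi.$$
The coefficient of $\Pi$ is at least $8N$. There are three cases.

- If $\theta_j=0$, some clause is false at $(\hat u,\hat w)$, so $|d|\le6\Pi$. The sum of the first two terms is then at least $-8N\Pi$.
- If $\theta_j=1$ and $|d|\ge1/2$, the first term is nonnegative and the second is positive.
- If $\theta_j=1$ and $|d|<1/2$, the first term exceeds $3/16$ and the second is at least $-1/16$.

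We conclude that
$$\sigma f_1+f_2\ge\Gamma(\sigma)\ \text{ on }K,\quad\text{with strict inequality when }\theta_j=1.\tag{9}$$

*Suppose that $\theta_j=0$ for some $j$.* Take the Boolean $u$ with $s(u)=j$, together with $w=0$, $d=0$, $a=1$, $\xi=u$ and $r=j$. This point of $K$ has value $\bar y=(j,-j^2/2)$. For every integer $i\in[1,N]$,
$$i\bar y_1+\bar y_2=\frac{i^2}2-\frac{(i-j)^2}2\le\Gamma(i).$$
By interpolation, $\sigma\bar y_1+\bar y_2\le\Gamma(\sigma)$ on $[1,N]$. By (9), every $\Delta\in F(K)-\bar y$ satisfies $\sigma\Delta_1+\Delta_2\ge0$ for some $\sigma\in[1,N]$. Thus $\max\Delta\ge\|\Delta\|/N$, and the point is properly efficient.

*Suppose that $\theta_j=1$ for all $j$.* Given $j$, take a satisfying assignment $(u,w)$ with $s(u)=j$, and put $\xi=au$. Take $d=1$ if $j<N$, and $d=-1$ if $j=N$. These points lie in $K$ for all $a\ge1$ and all $r$. As $r$ varies, their values fill the line
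$$\Big(j+\frac da\Big)y_1+y_2=\Gamma(j)+\frac La.$$
Letting $a\to+\infty$ shows that $\overline{F(K)}$ contains the line $jy_1+y_2=\Gamma(j)$. So every point strictly above this line is strictly dominated by a point of $F(K)$. By (9) and interpolation, every value of $F$ lies strictly above one of these $N$ lines. Hence $E_W=\emptyset$. □

**Theorem 6.3.** *Let $S$ be one of $E_{\rm pr}$, $E$ and $E_W$. For a rational quadratic map $F$ and a rational polyhedron $K$, consider either of the questions "is $S$ nonempty?" and "is $S$ unbounded?".*

(a) *If $m$ is part of the input, the question is $\exists\forall\mathbb R$-complete. It remains so for $K=\mathbb R^n$.*

(b) *For every fixed $m\ge2$, it is $\Sigma_2^p$-complete.*

(c) *If $m$ and the number of inequalities defining $K$ are fixed, it is decidable in polynomial time. This includes $K=\mathbb R^n$.*

*Proof.* Adding a free variable on which $F$ does not depend replaces $S$ by $S\times\mathbb R$. So hardness needs to be proved only for nonemptiness.

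(a): Hardness follows from (C1) and Theorem 4.2, applied to $Z=\{u:\forall w,\ p(u,w)\ge0\}$.

By the definitions and Lemma 2.1, $S\ne\emptyset$ is an $\exists\forall$ sentence of polynomial length. The set $\{|x|^2:x\in S\}$ is defined by a formula of the same kind. By (S3) and Cauchy's root bound, if this set is bounded, then it is bounded by $R=2^{2^N}$, where $N$ is a fixed polynomial in the input length. The number $R$ is produced by $N$ squarings of existentially quantified variables. Thus unboundedness, which means that $|x|^2>R$ for some $x\in S$, is also in $\exists\forall\mathbb R$.

(c): Say that $y'$ *improves* $(y,\kappa)$ if

- $y'<y$, when $S=E_W$;
- $y'\le y$ and $y'\ne y$, when $S=E$;
- $\max(y'-y)<\kappa\|y'-y\|$, when $S=E_{\rm pr}$.

Let $\Omega\subseteq\mathbb R^{m+2}$ be the set of $(y,t,\kappa)$ such that $(y,t)\in\bar F(K)$, $\kappa>0$, and no $y'\in F(K)$ improves $(y,\kappa)$. Then $S$ is nonempty exactly when $\Omega$ is, and $S$ is unbounded exactly when $t$ is unbounded on $\Omega$.

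Under the assumptions of (c), Lemma 6.1 describes $\bar F(K)$ in polynomial time. Both questions become sentences in a fixed number of variables, and (S3) applies.

(b): Hardness follows from (C2) and Lemma 6.2. If $m>2$, repeat the objective $f_2$.

For membership, let $\Omega_\iota$ be the set of $(y,t,\kappa)$ such that $\kappa>0$ and there is no $(y',t')\in S_\iota$ with $y'$ improving $(y,\kappa)$. By (S3), each $\Omega_\iota$ has a quantifier-free description computable in polynomial time. We have
$$\Omega=\Big(\bigcup_\iota S_\iota\times\mathbb R\Big)\cap\bigcap_{\iota'}\Omega_{\iota'}.$$
Hence (S4) applies to $\Omega$, with $L$ polynomial in the input length. In particular, if $t$ is bounded on $\Omega$, it is bounded by $2^{L'}$ for a polynomially bounded $L'$. To test unboundedness, we therefore add the condition $t>2^{L'}$ and test nonemptiness.

If $\Omega\neq\emptyset$, then (S4) and root separation show that its projection on the first axis contains an algebraic number of polynomial size. Fix the first coordinate by adding a defining polynomial and an isolating interval for this number. Repeating this for the $m+2$ coordinates gives a point of $\Omega$ of polynomial size.

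A $\Sigma_2^p$ algorithm guesses this point and an index $\iota$. It then checks, for all $\iota'$, that the point lies in $(S_\iota\times\mathbb R)\cap\Omega_{\iota'}$. Each check takes polynomial time by (S3). □

**Remark 6.4.** Eaves' criterion [9] and the necessary conditions in [10, Lemma 6.2] are universal sentences about points and directions. Suppose that one could construct, in polynomial time, a universal sentence equivalent to $S\ne\emptyset$ for every unconstrained quadratic problem with rational data. Theorem 6.3(a) would then give $\exists\forall\mathbb R=\forall\mathbb R$, and hence $\exists\mathbb R=\forall\mathbb R$. The equality $\exists\mathbb R=\forall\mathbb R$ would likewise follow from an existential criterion, such as the existence of multipliers satisfying polynomially many algebraic conditions.

**Remark 6.5.** Boundedness remains hard when a solution is known. In the proof of Theorem 6.3(a), replace $p(u,w)$ by $(|u|^2+t^2)\,p(u,w)$, where $t$ is a new variable. This replaces $Z$ by $(Z\times\mathbb R)\cup\{0\}$. Therefore, for unconstrained problems with $m$ part of the input, it is $\exists\forall\mathbb R$-hard to distinguish those with $E_{\rm pr}$ unbounded from those with $E_{\rm pr}=E_W=\{0\}$.
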